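# The Value of Unlabeled Data for Conditional Generation: Sharp Minimax Rates for Smooth Markov Random Fields on a Known Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee for label-augmented diffusion assumes that conditional error is controlled linearly by marginal error. We determine what unlabeled data are worth without such an assumption. Each of a fixed number of classes is a Markov random field on $[0,1]^d$, with a known bounded-degree interaction structure and unknown bounded $\beta$-Hölder potentials of $r$ variables. The classes need not share parameters, be separated, or be identifiable from their mixture. With $N_\ell$ labeled and $N_u$ unlabeled observations, the minimax risk is
$$1\wedge\left[N_\ell^{-\frac{\beta}{2\beta+r}}+\sqrt{\frac{\log d}{N_\ell}}+\min\left\{\Big(\frac{d^{1+\frac r{2\beta}}}{N_\ell}\Big)^{\frac{\beta}{2\beta+r}},\ \Big(\frac{d^{1+\frac r{2\beta}}}{N_u}\Big)^{\frac{\beta}{4\beta+r}}\right\}\right],$$
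up to constants free of $d$, $N_\ell$ and $N_u$. This holds in a truncated score distance at every fixed interaction strength, and in total variation under a dimension-free Poincaré inequality. If the unlabeled sample is replaced by an unconditional generator with Hellinger error at most $\delta$, the last entry becomes $\sqrt\delta$, again with a matching lower bound. The estimator is not computationally efficient.

*Keywords:* semi-supervised learning, conditional generation, minimax rate, Markov random field, mixture model

## 1 Introduction

Conditional generation asks for samples from $P_{X|Y}$, where $X$ is a high-dimensional object and $Y$ is its label. Labels are often scarce, while observations of $X$ alone are plentiful. Those observations describe only the mixture of the class distributions. Their value therefore depends on how much the mixture reveals about its components.

Su, Gao, Zhou and Huang (2026) give unlabeled observations a trivial label and train one diffusion model with a shared network and class embeddings. They obtain the total variation (TV) rate $N_\ell^{-1/2}+N_u^{-\beta/(2\beta+d)}$, up to logarithms. Their analysis assumes *structural consistency*: once the embeddings are optimized, the excess conditional score loss is at most a constant times the excess marginal loss. They leave minimax lower bounds and low-dimensional structure open. Chong and Feng (2026) and Liu, Jiao and Huang (2026) study related methods based on latent representations.

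For classification, the benefit of unlabeled data is classically derived from identifiability of the mixture (Castelli and Cover, 1995; see also Dan et al., 2018). The closest sharp result is that of Ţifrea et al. (2023) for two symmetric spherical Gaussians with means $\pm\theta$. Their estimation rate is $\min\{\|\theta\|,\sqrt{d/(N_\ell+\|\theta\|^2N_u)}\}$, up to logarithms. Its worst case has the fourth-root behavior known for Gaussian mixtures (Doss et al., 2023). In nonparametric estimation without labels or mixing, Vandermeulen, Tai and Aragam (2024) show that, for fixed $d$, the clique size of a Markov random field replaces the dimension in the exponent. They also argue for this model for images and sequences.

In this work, we assume that each class is such a field on a known bounded-degree graph, and we impose no relation between the classes. We show that a shared component with short class embeddings can be constructed from the marginal, and we find the minimax risk up to constants. It is the sum of two terms. The first is the cost of locating and learning a single potential, and no amount of unlabeled data reduces it. The second solves
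$$N_\ell\,\varepsilon^2+N_u\,\varepsilon^4=H(\varepsilon),\qquad H(\varepsilon):=d\,(\sqrt d/\varepsilon)^{r/\beta},\tag{1}$$
where $H$ is the order of the metric entropy of the model. Thus, at accuracy $\varepsilon$, an unlabeled observation is worth $\varepsilon^2$ labeled ones. Correspondingly, marginal error transfers to conditional error through a square root, and no better transfer is possible. These statements hold in score distance, and also in TV under a Poincaré inequality.

Several ingredients come from earlier work. Conditioning on boundaries to obtain mixtures of products is used by Anandkumar et al. (2012) and Gordon et al. (2023), who identify discrete mixtures under nondegeneracy conditions. Correlations between conditionally independent views are used by Kakade and Foster (2007), and without separation by Feldman, O'Donnell and Servedio (2008). Estimation by tests on a net goes back to Le Cam (1973) and Birgé (1983). Second-order bias is familiar from quadratic functionals (Bickel and Ritov, 1988). The new ingredient is a test with second-order bias that remains valid however degenerate the mixture is. It lets a net of resolution $\tau$ support tests of precision $\tau^2$.

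Section 2 describes the model and the estimator. Section 3 states the rates, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem Setup

Let $X\in[0,1]^d$ and $Y\in\mathcal Y=\{0,\dots,K-1\}$, with $K\ge2$. Write $P_y=P_{X|Y=y}$ and $P_X=\sum_y\pi_yP_y$. The class probabilities $\pi_y$ are arbitrary and unknown. We observe $N_\ell\ge1$ independent copies of $(X,Y)$ and, independently, $N_u\ge0$ independent copies of $X$. The goal is to estimate every $P_y$.

### 2.2 Model Specification

Let $\mathcal C$ be a known family of $r$-element subsets of $[d]$, called *patches*. Each coordinate lies in at least one and at most $\Delta$ patches.

For $\beta,M>0$, let $\mathcal F^\beta(M)$ be the Hölder ball on $[0,1]^r$. Its members have all derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by $M$, and those of top order are $(\beta+1-\lceil\beta\rceil)$-Hölder with constant $M$. Let $\mathcal P$ be the set of laws with density
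$$p(x)\propto\exp\Big\{\sum_{C\in\mathcal C}\psi_C(x_C)\Big\},\qquad\psi_C\in\mathcal F^\beta(M).$$

Throughout, the constants $c,C,C_0,\dots$ and those in $\lesssim$ and $\asymp$ depend only on $(K,r,\Delta,\beta,M)$, unless stated otherwise. We write $\lambda$ for Lebesgue measure on a unit cube and $\|\cdot\|_2$ for its $L^2$ norm.

Put $D_if=f-\int_0^1f\,dx_i$. Then $D_i\log p$ is a finite-difference version of the $i$th coordinate of the score. Define the *score distance*
$$\varrho(P,Q)=\Big\{\sum_{i=1}^d\|D_i\log(p/q)\|_2^2\Big\}^{1/2},$$
with $\varrho=\infty$ if either law lacks a density with square-integrable logarithm.

Let the *block* $B_i$ be the union of the patches containing $i$. For $P\in\mathcal P$, let $p_i^x$ be the conditional density of $X_{B_i}$ given $X_{B_i^c}=x_{B_i^c}$. At most $r\Delta^2$ patches meet $B_i$, so
$$A^{-1}\le p_i^x\le A,\qquad A:=\exp(2Mr\Delta^2).$$
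The marginal density of $X_{B_i}$ obeys the same bounds.

Say that $i\ne j$ conflict if some patch meets both $B_i$ and $B_j$. Greedy coloring gives a partition $\mathcal I$ of $[d]$ into at most $r^3\Delta^3+1$ conflict-free sets. For $I\in\mathcal I$, let $Z_I$ collect the coordinates outside $\bigcup_{i\in I}B_i$. Under every $P\in\mathcal P$, the blocks $X_{B_i}$, $i\in I$, are independent given $Z_I$. Their conditional densities form the vector
$$v_I(P,x)=(p_i^x)_{i\in I}\in\mathbb H_I:=\bigoplus_{i\in I}L^2([0,1]^{B_i}),$$
which depends on $x$ only through $Z_I$. For $S\subset I$, the vector $v|_S$ is $v$ with its entries outside $S$ set to zero.

**Lemma 2.1.** *Let $P,Q,R\in\mathcal P$ and $0<\tau\le1$.*

*(a) For all $i$ and $x$, $\ \|D_i\log(p/q)\|_2\le A\|p_i^x-q_i^x\|_2$.*

*(b) $\mathbb E_{X\sim R}\sum_i\|p_i^X-q_i^X\|_2^2\lesssim\varrho(P,Q)^2$.*

*(c) There is $\mathcal N_\tau\subset\mathcal P$ with $\log|\mathcal N_\tau|\lesssim H(\tau)$ such that every $P\in\mathcal P$ has an approximant $\bar P\in\mathcal N_\tau$ with $\sup_x\sum_i\|p_i^x-\bar p_i^x\|_2^2\le\tau^2$. Also, $\{D_i\log p:P\in\mathcal P\}$ has a $\tau$-net $\mathcal N_{\tau,i}$ in $L^2$ with $\log|\mathcal N_{\tau,i}|\lesssim\tau^{-r/\beta}$.*

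The next lemma divides the blocks into two groups. Each group carries, up to a constant factor, the information in all but a few blocks.

**Lemma 2.2.** *Let $G_i$, $i\in I$, be finitely many positive semidefinite $k\times k$ matrices, and put $G_S=\sum_{i\in S}G_i$. There are a partition $I=S_1\cup S_2$, possibly with an empty part, and a set $J\subset I$ with $|J|\le4k$ such that*
$$G_{I\setminus J}\preceq(2k+1)\,G_{S_j},\qquad j=1,2.$$

### 2.3 The Estimator

Fix a resolution $\tau\in(0,1/6]$. Let $T$ denote clipping to $[-1/\tau,1/\tau]$, and put $\sigma=\sqrt{A(4K+1)}$. Choices among finitely many objects are made in a fixed order, which keeps the construction measurable.

**Step 1: the shared component.** Fix a candidate $\mathbf Q=(Q_a)_{a\in\mathcal Y}$ and a challenger $\mathbf Q'=(Q'_a)_{a\in\mathcal Y}$ in $\mathcal N_\tau^K$. Fix also $y\in\mathcal Y$ and $I\in\mathcal I$. At a point $x$, consider the $2K$ vectors $v_I(Q_a,x)$ and $v_I(Q'_a,x)$. Let $G_i$ be the Gram matrix of their $i$th entries, and take $S_1,S_2,J$ from Lemma 2.2, so that $|J|\le8K$.

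Project $v_I(Q'_y,x)|_{I\setminus J}$ onto the span of the vectors $v_I(Q_a,x)|_{I\setminus J}$. Let $g(x)$ be the norm of the residual and $w$ its unit direction, with $w=0$ if $g(x)=0$. By Lemma 2.2, every linear combination $v$ of the $2K$ vectors satisfies
$$|\langle w,v\rangle|\le\sqrt{4K+1}\,\|v|_{S_j}\|.$$
Hence, for $j=1,2$, the span of their restrictions to $S_j$ contains a unique $w^j$ with
$$\langle w^j,v\rangle=\langle w,v\rangle/\sigma\ \text{ for all such }v,\qquad\text{and}\qquad\|w^j\|^2\le1/A.\tag{2}$$
All these objects depend on $x$ only through $Z_I$. Define
$$\xi_j(x)=\sum_{i\in S_j}w_i^j(x_{B_i}),\qquad F_{\mathbf Q,\mathbf Q',y,I}(x)=T(\xi_1(x))\,T(\xi_2(x)).$$
Writing $\widehat{\mathbb E}$ for the average over the unlabeled sample, set
$$\widehat{\mathbf Q}\in\arg\min_{\mathbf Q}\ \max_{\mathbf Q',y,I}\ \widehat{\mathbb E}F_{\mathbf Q,\mathbf Q',y,I}.\tag{3}$$

Given the class and $Z_I$, the statistics $\xi_1$ and $\xi_2$ are independent. Both have mean zero under every class of the candidate. Their means are equal under every class of the challenger, so the challenger's classes contribute squares, which cannot cancel.

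**Step 2: the embeddings.** For class $y$, let $x$ be its first labeled observation, called the *anchor*. Let $\mathbb U_{I,J}(x)$ be the span of the $K$ vectors $v_I(\widehat Q_a,x)|_{I\setminus J}$. An *embedding* $e$ specifies, for each $I\in\mathcal I$:

- a set $J_I\subset I$ with $|J_I|\le8K$;
- a point $u_I$ of a $\tau$-net of the ball of radius $A\sqrt d$ in $\mathbb U_{I,J_I}(x)$, taken as a grid in the Gram–Schmidt basis;
- a function $f_i\in\mathcal N_{\tau,i}$ for each $i\in J_I$.

Let $Q_e$ minimize over $Q\in\mathcal N_\tau$ the misfit
$$m_e(Q)=\sum_{I\in\mathcal I}\Big\{A\big\|v_I(Q,x)|_{I\setminus J_I}-u_I\big\|+\sum_{i\in J_I}\|D_i\log q-f_i\|_2\Big\},$$
and let $\mathcal L(x)$ be the list of all $Q_e$.

**Step 3: selection.** Choose $\widehat P_y\in\mathcal L(x)$ by the rule of Lemma 3.4, using the remaining labeled observations of class $y$. If the class has fewer than two observations, output any fixed member of $\mathcal P$.

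### 2.4 Examples of Conditional Models

When $\Delta=1$, the patches are independent given the label. This is the nonparametric latent class model. With $\mathcal C=\{\{i,i+1\}:i<d\}$, the model contains Markov chains with smooth, positive transition densities that depend on both class and position. Taking all windows of a fixed size in a pixel grid gives patch-based image models.

None of these models is identifiable from $P_X$. Two equally likely classes with densities $1\pm f(x_C)$, for a small mean-zero $f$, have a uniform mixture.

## 3 Convergence Analysis

**Notations and Metrics.** Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We study
$$\mathcal R_\varrho=\inf_{\widehat P}\sup\ \mathbb E\sum_y\pi_y\{1\wedge\varrho(P_y,\widehat P_y)\},\qquad\mathcal R_{\rm TV}=\inf_{\widehat P}\sup\ \mathbb E\sum_y\pi_y\,{\rm TV}(P_y,\widehat P_y).$$
The infima are over all estimators. The suprema are over all class probabilities and all class distributions allowed by Assumption 1.

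**Assumption 1 (Locality).** $P_y\in\mathcal P$ for every $y$.

**Assumption 2 (Poincaré inequality).** There is $\kappa\ge1$ such that ${\rm Var}_Pf\le\kappa\sum_i\mathbb E_P{\rm Var}_P(f\mid X_{-i})$ for all $P\in\mathcal P$ and bounded $f$.

Assumption 2 is used only for upper bounds in TV. For $\Delta=1$ it holds with $\kappa$ depending only on $M$, by bounded perturbation and tensorization. It also holds with $\kappa=\{1-M\Delta(r-1)\}^{-1}$ when $M\Delta(r-1)<1$, by Dobrushin's condition (Georgii, 2011, Proposition 8.8; Wu, 2006).

### 3.1 Error Decomposition

The error has three sources: approximation by the net, estimation of the shared component, and selection of the embedding. In this subsection Assumption 1 holds, $\tau\le1/6$, and $\bar{\mathbf P}=(\bar P_y)_y$ collects the approximants from Lemma 2.1(c).

The first lemma shows that an approximation error of $\tau$ biases the tests by only $O(\tau^2)$.

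**Lemma 3.1.** *Let $X\sim P_X$ and $F=F_{\mathbf Q,\mathbf Q',y,I}(X)$.*

*(i) If $\mathbf Q=\bar{\mathbf P}$, then $|\mathbb EF|\le4\tau^2$ and $\mathbb EF^2\le32$.*

*(ii) If $\mathbf Q'=\bar{\mathbf P}$, there is a number $\Gamma\ge\pi_y\mathbb E_{P_y}[1\wedge(g/\sigma)^2]$ such that*
$$\mathbb EF\ge\Gamma/4-4\tau^2,\qquad\mathbb EF^2\le32+8\Gamma/\tau^2.$$

The quality of the shared component is measured by
$${\rm gap}(Q,x)=\sum_{I\in\mathcal I}\ \min_{J\subset I,\,|J|\le8K}{\rm dist}\big(v_I(Q,x)|_{I\setminus J},\ \mathbb U_{I,J}(x)\big).$$
The next lemma takes the place of structural consistency.

**Lemma 3.2.** *There is $C_0$ such that, if $N_u\tau^4\ge C_0H(\tau)$, then with probability at least $1-C\tau$,*
$$\sum_y\pi_y\,\mathbb E_{X\sim P_y}[1\wedge{\rm gap}(\bar P_y,X)]\lesssim\tau.\tag{4}$$
*The bound (4) holds surely if $\widehat{\mathbb E}$ in (3) is replaced by expectation under any $\widetilde P$ with $h(\widetilde P,P_X)\le\tau^2/20$.*

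The last two lemmas control the embeddings.

**Lemma 3.3.** *For every $x$ and $y$,*
$$\log|\mathcal L(x)|\lesssim\log d+\tau^{-r/\beta},\qquad\min_{Q\in\mathcal L(x)}\varrho(P_y,Q)\lesssim\tau+{\rm gap}(\bar P_y,x).$$

**Lemma 3.4.** *Let $\mathcal L\subset\mathcal P$ be finite and nonempty, and let $\Lambda\ge1\vee\log|\mathcal L|$. From $k$ independent observations of an unknown $P\in\mathcal P$, one can select $\widehat Q\in\mathcal L$ such that, with probability at least $1-e^{-\Lambda}$,*
$$1\wedge\varrho(P,\widehat Q)\lesssim\min_{Q\in\mathcal L}\varrho(P,Q)+\sqrt{\Lambda/k}.$$

### 3.2 Minimax Rates

Define
$$\varepsilon_{\rm lab}=N_\ell^{-\frac\beta{2\beta+r}}+\sqrt{\frac{\log d}{N_\ell}},\qquad\varepsilon_{\rm sup}=\Big(\frac{d^{1+\frac r{2\beta}}}{N_\ell}\Big)^{\frac\beta{2\beta+r}},\qquad\varepsilon_{\rm unl}=\Big(\frac{d^{1+\frac r{2\beta}}}{N_u}\Big)^{\frac\beta{4\beta+r}},$$
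with $\varepsilon_{\rm unl}=\infty$ if $N_u=0$. The root of (1) is of order $\varepsilon_{\rm sup}\wedge\varepsilon_{\rm unl}$.

**Theorem 3.1.** *Put $\varepsilon_*=1\wedge\{\varepsilon_{\rm lab}+(\varepsilon_{\rm sup}\wedge\varepsilon_{\rm unl})\}$. Under Assumption 1, for every $d$, $N_\ell$, $N_u$ and every patch family as in Section 2.2,*
$$\mathcal R_\varrho\asymp\varepsilon_*,\qquad\mathcal R_{\rm TV}\gtrsim\varepsilon_*.$$
*If Assumption 2 also holds, then $\mathcal R_{\rm TV}\lesssim\sqrt\kappa\,\varepsilon_*$.*

Since $\varepsilon_{\rm lab}\le2\varepsilon_{\rm sup}$, the case $N_u=0$ gives the supervised rate.

**Corollary 3.1 (Supervised counterpart).** *With labeled data alone, Theorem 3.1 holds with $\varepsilon_*=1\wedge\big(\sqrt d\,N_\ell^{-\beta/(2\beta+r)}\big)$.*

Unlabeled data often arrive in the form of a pretrained unconditional generator, such as a diffusion model. The next theorem places no restriction on the form of that generator.

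**Theorem 3.2.** *Suppose that, in place of the unlabeled sample, the estimator receives $\delta\ge0$ and a law $\widetilde P$ with $h(\widetilde P,P_X)\le\delta$. Take the supremum in the risk over all such $\widetilde P$ as well. Then Theorem 3.1 holds with $\varepsilon_{\rm unl}$ replaced by $\sqrt\delta$.*

The TV rate also covers classes with several modes and long-range dependence through a finite latent variable.

**Corollary 3.2 (Latent subclasses).** *Suppose Assumption 2 holds, and replace Assumption 1 by the requirement that each $P_y$ be a mixture of at most $K'$ members of $\mathcal P$, with unknown weights. Then $\mathcal R_{\rm TV}\asymp\varepsilon_*$, with constants also depending on $K'$ and $\kappa$.*

Table 1 collects the rates.

| Available besides the labeled sample | Minimax risk |
|---|---|
| Nothing | $\varepsilon_{\rm sup}$ |
| $N_u$ unlabeled observations | $\varepsilon_{\rm lab}+(\varepsilon_{\rm sup}\wedge\varepsilon_{\rm unl})$ |
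| A generator with Hellinger error at most $\delta$ | $\varepsilon_{\rm lab}+(\varepsilon_{\rm sup}\wedge\sqrt\delta)$ |
| The exact marginal | $\varepsilon_{\rm lab}$ |

*Table 1: Rates, capped at one, in score distance and, under Assumption 2 with bounded $\kappa$, in TV. No logarithmic factors are suppressed.*

The gain from unlabeled data is a high-dimensional effect. It is bounded for fixed $d$, and it can reach a factor of order $\sqrt d$.

The condition $N_\ell/N_u\to0$ does not ensure a gain. Indeed, $\varepsilon_{\rm unl}\le\varepsilon_{\rm sup}$ exactly when $N_u\ge N_\ell/\varepsilon_{\rm sup}^2$.

A Hellinger guarantee also retains less than the unlabeled sample itself. Suppose $\delta<1$ solves the usual entropy equation $N_u\delta^2=H(\delta)$. Theorem 3.2 then gives the exponent $\beta/(4\beta+2r)$, whereas Theorem 3.1 gives $\beta/(4\beta+r)$.

## 4 Conclusion

For smooth Markov random fields on a known bounded-degree graph, we have determined the joint value of labeled and unlabeled data for conditional generation. Locality alone produces a shared component with short embeddings. The price is a square-root transfer from marginal to conditional accuracy.

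Several questions remain open. Our estimator searches exponentially large nets, and we do not show that a denoising objective attains the same rate. We have not determined the sharp dependence on $K$, the rate for unknown patches, the TV rate without Assumption 2, or the Wasserstein rate.

## Appendix: Proofs

### A.1 Proof of Lemma 2.1

We use one elementary inequality. If $f\propto e^u$ and $f'\propto e^{u'}$ are probability densities on a unit cube and $|u|,|u'|\le b$, then
$$\|f-f'\|_2^2\le C_b\,{\rm Var}_\lambda(u-u').\tag{5}$$
To see this, let $f_t\propto e^{(1-t)u+tu'}$ and let $z$ be $u'-u$ minus its Lebesgue mean. Then $\partial_tf_t=f_t(z-\int f_tz)$ and $f_t\le e^{2b}$. Integrating in $t$ gives (5).

(a) Every patch containing $i$ lies in $B_i$, so $D_i\log p_i^x=D_i\log p$. The operator $D_i$ is an orthogonal projection, and $\log$ is $A$-Lipschitz on $[A^{-1},\infty)$.

(b) Let $G=\log(p/q)$. By (5) and the Efron–Stein inequality ${\rm Var}_\lambda f\le\sum_j\|D_jf\|_2^2$,
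$$\|p_i^x-q_i^x\|_2^2\lesssim\sum_{j\in B_i}\int(D_jG)^2\,dx_{B_i}.$$
The $j$th term depends only on $x_{B_j}$, so its mean under $R$ is at most $A\|D_jG\|_2^2$. Each $j$ lies in at most $r\Delta$ blocks, and summing over $i$ gives the claim.

(c) For $\eta\le1$, the ball $\mathcal F^\beta(M)$ contains a uniform $\eta$-net of log-cardinality $O(\eta^{-r/\beta})$ (Kolmogorov and Tikhomirov, 1961). Use it with $\eta=c\tau/\sqrt d$ for each of the at most $\Delta d$ potentials. By (5), $\|p_i^x-\bar p_i^x\|_2\le\tau/\sqrt d$ when $c$ is small. For the second net, $D_i\log p$ involves at most $\Delta$ potentials, so $\eta=\tau/\Delta$ suffices. ∎

### A.2 Proof of Lemma 2.2

Fix $\gamma>0$ and put $M_j=\gamma\,{\rm Id}+G_{S_j}$. Choose the partition maximizing $\det M_1\det M_2$. For $i\in S_2$, let
$$a_i={\rm tr}(M_1^{-1}G_i),\qquad b_i={\rm tr}(M_2^{-1}G_i).$$
Since $\sum_{i\in S_2}b_i\le k$, the set $J_2=\{i\in S_2:b_i>1/2\}$ has at most $2k$ elements.

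Moving $i\in S_2\setminus J_2$ to $S_1$ multiplies the objective by
$$\det({\rm Id}+M_1^{-1/2}G_iM_1^{-1/2})\,\det({\rm Id}-M_2^{-1/2}G_iM_2^{-1/2})\ge(1+a_i)(1-b_i).$$
This factor is at most one by maximality, so $a_i\le2b_i$. Summing gives ${\rm tr}(M_1^{-1}G_{S_2\setminus J_2})\le2k$, and hence $G_{S_2\setminus J_2}\preceq2kM_1$.

Define $J_1\subset S_1$ symmetrically and put $J=J_1\cup J_2$. Then $G_{I\setminus J}\preceq(2k+1)M_j$ for both $j$. There are finitely many triples $(S_1,S_2,J)$, so one of them works along a sequence $\gamma\downarrow0$. ∎

### A.3 Proof of Lemma 3.1

First consider a variable $\xi$ with ${\rm Var}\,\xi\le1$ and $|\mathbb E\xi-t|\le\tau$, and put $s=T(t)$. Then $\mathbb E(\xi-t)^2\le2$. We claim that
$$|\mathbb ET(\xi)-s|\le\max(2\tau,|s|/2),\qquad\mathbb ET(\xi)^2\le2s^2+4.\tag{6}$$
The second bound holds because $T$ is 1-Lipschitz. For the first, suppose $|t|\le1/(2\tau)$. Then $s=t$ and
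$$|\xi-T(\xi)|\le\big(|\xi-t|-\tfrac1{2\tau}\big)_+\le\tau(\xi-t)^2/2,$$
which gives the bound $2\tau$. If instead $|t|>1/(2\tau)$, then $|s|\ge3$ and $|\mathbb ET(\xi)-s|\le\sqrt2\le|s|/2$.

Now let $\xi_1,\xi_2$ be independent and satisfy these hypotheses with the same $t$. If $|s|\ge4\tau$, the product of their clipped means is at least $s^2/4$. Otherwise both clipped means lie within $2\tau$ of $s$, and their product is at least $\min(0,s^2-4\tau^2)$. Using $|s|\le1/\tau$, we obtain in both cases
$$\mathbb E[T(\xi_1)T(\xi_2)]\ge s^2/4-4\tau^2,\qquad\mathbb E[T(\xi_1)^2T(\xi_2)^2]\le32+8s^2/\tau^2.\tag{7}$$

Return to the test and condition on $Y=a$ and $Z_I$. The statistics $\xi_1,\xi_2$ use disjoint sets of independent blocks. By (2), their variances are at most $A\|w^j\|^2\le1$. Their means $\langle w^j,v_I(P_a,X)\rangle$ are within $\tau$ of $\langle w^j,v_I(\bar P_a,X)\rangle$.

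In both parts of the lemma, $v_I(\bar P_a,X)$ is one of the $2K$ vectors in the construction. So the last inner product equals
$$t_a(X):=\langle w,v_I(\bar P_a,X)\rangle/\sigma\qquad\text{for both }j.$$
In case (i), $t_a=0$ for all $a$, and (6) and (7) give the claim. In case (ii), $t_y=g/\sigma$. Average (7) and take $\Gamma=\sum_a\pi_a\mathbb E_{P_a}T(t_a(X))^2$. ∎

### A.4 Proof of Lemma 3.2

Consider the tests covered by Lemma 3.1, setting $\Gamma=0$ in case (i). There are at most $2K|\mathcal I||\mathcal N_\tau|^K$ of them. For each, put $b=\tau^2+\Gamma/8$. Then $|F|\le\tau^{-2}$ and $\mathbb EF^2\le64b/\tau^2$. Bernstein's inequality gives
$$\mathbb P\big(|\widehat{\mathbb E}F-\mathbb EF|>b\big)\le2\exp\Big\{-\frac{N_ub^2}{(128+4/3)\,b/\tau^2}\Big\}\le2e^{-N_u\tau^4/130}.$$
For $C_0$ large, a union bound shows that
$$|\widehat{\mathbb E}F-\mathbb EF|\le b\quad\text{for all these tests},\tag{8}$$
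except with probability at most $e^{-H(\tau)}\lesssim\tau$.

Suppose instead that $\widehat{\mathbb E}$ is expectation under $\widetilde P$, and write $h=h(\widetilde P,P_X)\le\tau^2/20$. With densities taken against a common dominating measure,
$$\widetilde p-p_X=2\sqrt{p_X}\big(\sqrt{\widetilde p}-\sqrt{p_X}\big)+\big(\sqrt{\widetilde p}-\sqrt{p_X}\big)^2.$$
By the Cauchy–Schwarz inequality,
$$|\widehat{\mathbb E}F-\mathbb EF|\le2h\sqrt{\mathbb EF^2}+h^2/\tau^2\le0.8\,\tau\sqrt b+\tau^2/400\le b.$$
So (8) holds surely in this case.

On (8), the candidate $\bar{\mathbf P}$ has objective value at most $5\tau^2$ in (3). The same is then true of $\widehat{\mathbf Q}$. Taking $\bar{\mathbf P}$ as its challenger gives, for all $y$ and $I$,
$$\Gamma/8-5\tau^2\le\widehat{\mathbb E}F_{\widehat{\mathbf Q},\bar{\mathbf P},y,I}\le5\tau^2.$$
Thus $\Gamma\le80\tau^2$, and Jensen's inequality gives $\pi_y\mathbb E_{P_y}[1\wedge(g/\sigma)]\le\sqrt{80}\,\tau$. The $I$th term of ${\rm gap}(\bar P_y,x)$ is at most $g(x)$. Summing over $y$ and $I$ proves (4). ∎

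### A.5 Proof of Lemma 3.3

For each $I$ there are at most $(d+1)^{8K}$ choices of $J_I$, at most $(Cd/\tau)^K$ choices of $u_I$, and at most $\exp(C\tau^{-r/\beta})$ choices of $(f_i)$. Since $\log(1/\tau)\lesssim\tau^{-r/\beta}$, the size bound follows.

By Lemma 2.1(a) and the triangle inequality, every embedding satisfies
$$\varrho(Q,Q')\le m_e(Q)+m_e(Q')\qquad(Q,Q'\in\mathcal P).$$
Choose the sets $J_I$ attaining ${\rm gap}(\bar P_y,x)$. The projection of $v_I(\bar P_y,x)|_{I\setminus J_I}$ onto $\mathbb U_{I,J_I}(x)$ has norm at most $A\sqrt d$, so we can take $u_I$ within $\tau$ of it. Take $f_i$ within $\tau$ of $D_i\log\bar p_y$. Since $\bar P_y\in\mathcal N_\tau$,
$$m_e(Q_e)\le m_e(\bar P_y)\le A\,{\rm gap}(\bar P_y,x)+C\tau.$$
This bounds $\varrho(\bar P_y,Q_e)$. Finally, $\varrho(P_y,\bar P_y)\le A\tau$ by Lemma 2.1(a) and (c). ∎

### A.6 Proof of Lemma 3.4

Put $\eta=\sqrt{\Lambda/k}$. We may assume that $\eta$ is below a small constant, since otherwise any choice works.

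For $Q,Q'\in\mathcal L$, let $z_I(x)$ be the unit direction of $v_I(Q',x)-v_I(Q,x)$, or zero if this difference vanishes. Define
$$W_{Q,Q'}(x)=\sum_{I\in\mathcal I}\Big\{\sum_{i\in I}[z_I(x)]_i(x_{B_i})-\langle z_I(x),v_I(Q,x)\rangle\Big\}.$$
Under $P$ and given $Z_I$, the $I$th term has mean $\langle z_I,v_I(P,X)-v_I(Q,X)\rangle$ and variance at most $A$. Lemma 2.1(b) therefore gives
$$\mathbb EW_{Q,Q'}\le C\varrho(P,Q),\qquad\mathbb EW_{Q,Q'}^2\le C\{1+\varrho(P,Q)\}^2.$$
Adding and subtracting $v_I(Q',X)$ in the conditional mean, and using Lemma 2.1(a) and (b), also gives
$$\mathbb EW_{Q,Q'}\ge A^{-1}\varrho(Q,Q')-C\varrho(P,Q').$$

We use the standard median-of-means device. Form $\lceil24\Lambda\rceil$ disjoint groups of the largest possible equal size, and let $\widehat W_{Q,Q'}$ be the median of the group averages. By the inequalities of Chebyshev and Hoeffding,
$$|\widehat W_{Q,Q'}-\mathbb EW_{Q,Q'}|\le C\eta\{1+\varrho(P,Q)\}$$
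except with probability $e^{-3\Lambda}$. So this holds for all pairs except with probability $e^{-\Lambda}$.

Let $\widehat Q$ minimize $\max_{Q'}\widehat W_{Q,Q'}$. Let $Q^\circ\in\mathcal L$ be closest to $P$, at distance $\varrho^\circ$. From $\widehat W_{\widehat Q,Q^\circ}\le\max_{Q'}\widehat W_{Q^\circ,Q'}$ we obtain
$$A^{-1}\varrho(\widehat Q,Q^\circ)\le C\varrho^\circ+C\eta\{1+\varrho^\circ+\varrho(P,\widehat Q)\}.$$
Use $\varrho(P,\widehat Q)\le\varrho^\circ+\varrho(\widehat Q,Q^\circ)$ and absorb the last term, which is possible because $\eta$ is small. ∎

### A.7 Upper bounds in Theorems 3.1 and 3.2

Put $\alpha=N_\ell^{-\beta/(2\beta+r)}$. For Theorem 3.1 take $\tau=\alpha\vee C_1\varepsilon_{\rm unl}$, with $C_1$ large enough that $N_u\tau^4\ge C_0H(\tau)$. For Theorem 3.2 take $\tau=\alpha\vee\sqrt{20\delta}$. We show that $\mathcal R_\varrho\lesssim\tau+\varepsilon_{\rm lab}$. This is trivial if $\tau>1/6$.

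Otherwise let $\Lambda=C(\log d+\tau^{-r/\beta})$, and let $N_y$ count the labels equal to $y$. Given the labels, the anchor has law $P_y$. It is independent of $\widehat{\mathbf Q}$ and of the observations used in Step 3. Lemmas 3.2–3.4 give
$$\mathbb E\sum_y\pi_y\{1\wedge\varrho(P_y,\widehat P_y)\}\lesssim\tau+e^{-\Lambda}+\sum_y\pi_y\,\mathbb E\sqrt{\frac\Lambda{N_y+1}}\lesssim\tau+\sqrt{\frac\Lambda{N_\ell}}.\tag{9}$$
The sum also covers classes with $N_y\le1$, and the last step uses $\mathbb E(N_y+1)^{-1}\le(N_\ell\pi_y)^{-1}$. Since $\tau^{-r/\beta}/N_\ell\le\alpha^2$, the claim follows.

If $\varepsilon_{\rm sup}\le1$, we may instead apply Lemma 3.4 directly to $\mathcal L=\mathcal N_\tau$. Take $\tau=\varepsilon_{\rm sup}$ and $\Lambda=CH(\tau)=CN_\ell\tau^2$. The calculation in (9) gives risk $O(\varepsilon_{\rm sup})$. The better of the two estimators attains the stated bound on $\mathcal R_\varrho$.

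For TV, let $P,Q\in\mathcal P$ and $G=\log(q/p)$. The laws with densities $p_t\propto p^{1-t}q^t$ lie in $\mathcal P$, by convexity of $\mathcal F^\beta(M)$. They satisfy $\partial_tp_t=p_t(G-\mathbb E_{p_t}G)$. Under Assumption 2,
$${\rm Var}_{p_t}G\le\kappa\sum_i\mathbb E_{p_t}(D_iG)^2\le\kappa A\,\varrho(P,Q)^2.$$
Integrating $\|\partial_tp_t\|_1$ over $t$ gives
$${\rm TV}(P,Q)\le\sqrt{\kappa A}\,\{1\wedge\varrho(P,Q)\}.\tag{10}$$
Both estimators take values in $\mathcal P$, so the TV bounds follow. ∎

### A.8 Lower bounds in Theorems 3.1 and 3.2

**Construction.** Let $C_1,\dots,C_q$ be a maximal family of disjoint patches. Each meets at most $r\Delta$ patches and $|\mathcal C|\ge d/r$, so $q\ge d/(r^2\Delta)$. Choose $c_0\le1/2$ so that $f\in\mathcal F^\beta(c_0)$ implies $\log(1\pm f)\in\mathcal F^\beta(M)$.

Consider vectors $f=(f_1,\dots,f_q)$ of mean-zero members of $\mathcal F^\beta(c_0)$ with $\sum_j\|f_j\|_\infty^2\le\varepsilon^2\le1$. Let $P^f\in\mathcal P$ have density $p^f=\prod_j\{1+f_j(x_{C_j})\}$. Take $\pi_y=1/K$, $P_0=P^f$, $P_1=P^{-f}$, and $P_y=\lambda$ for $y\ge2$.

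Products of the $f_j$ over distinct index sets are orthogonal, and those of odd order cancel in $P_X$. Hence
$$\chi^2(P^{\pm f}\|\lambda)\le e^{\varepsilon^2}-1\le2\varepsilon^2,\qquad\chi^2(P_X\|\lambda)\le\cosh(\varepsilon^2)-1\le\varepsilon^4.\tag{11}$$
If only one $f_j$ is nonzero, then $P_X=\lambda$ exactly.

**Separation.** For two such vectors put $s^2=\sum_j\|f_j-f_j'\|_2^2$. The Efron–Stein inequality and (5) give
$$\varrho(P^f,P^{f'})^2\ge\sum_j{\rm Var}_\lambda\log\frac{1+f_j}{1+f_j'}\gtrsim s^2.$$
For TV, put $u=\sum_j(f_j-f'_j)(x_{C_j})$ and $z=p^f-p^{f'}$. The summands of $u$ are independent and centered under $\lambda$, so $\|u\|_4\le3\varepsilon$. By (11), $\|z\|_2\le3\varepsilon$. Hölder's inequality gives
$$s^2=\int uz\le\|z\|_1^{1/2}\|u\|_4\|z\|_2^{1/2},$$
so $\|z\|_1\ge s^4/(27\varepsilon^3)$. Thus $s\gtrsim\varepsilon$ implies separation of order $\varepsilon$ in both losses.

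**Reduction to testing.** Let $f$ be uniform on a finite family $\mathcal G$ with pairwise $s\gtrsim\varepsilon$. By (11), the mutual information between $f$ and the data is at most
$$\mathcal K=2N_\ell\varepsilon^2+N_u\varepsilon^4.$$
The second term can be omitted if each member has only one nonzero entry. Fano's inequality bounds the testing error from below by $1-(\mathcal K+\log2)/\log|\mathcal G|$. Both risks are therefore $\gtrsim\varepsilon$ whenever
$$|\mathcal G|\ge16\qquad\text{and}\qquad\mathcal K\le\tfrac14\log|\mathcal G|.\tag{12}$$

**Three families.** Fix a smooth mean-zero $\phi$ compactly supported in $(0,1)^r$, with $\|\phi\|_\infty=1$. For $m\in\{1,q\}$ and $\varepsilon$ below a small constant, let $k=\lfloor(c_1\sqrt m/\varepsilon)^{1/\beta}\rfloor$. Let $\phi_1,\dots,\phi_{k^r}$ be the copies of $\phi$ on the cells of side $1/k$, with unchanged height. Put
$$f_j=\frac\varepsilon{\sqrt m}\sum_l\omega_{jl}\phi_l\quad(j\le m),\qquad f_j=0\quad(j>m),\qquad\omega_{jl}\in\{\pm1\}.$$
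For small $c_1$, these functions lie in $\mathcal F^\beta(c_0)$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{mk^r/8}$ sign vectors at pairwise Hamming distance at least $mk^r/8$. For them,
$$s^2\ge\varepsilon^2\|\phi\|_2^2/2,\qquad|\mathcal G|\ge16,\qquad\log|\mathcal G|\gtrsim m(\sqrt m/\varepsilon)^{r/\beta}.$$
With $c$ sufficiently small, we obtain the three terms of the rate.

1. For $m=1$ the marginal is uniform, and (12) holds with $\varepsilon=c(1\wedge\alpha)$.
2. For $m=q$ we have $\log|\mathcal G|\gtrsim H(\varepsilon)$, and (12) holds with $\varepsilon=c(1\wedge\varepsilon_{\rm sup}\wedge\varepsilon_{\rm unl})$.
3. If $q\ge16$, take instead the $q$ vectors with one entry equal to $\varepsilon\phi$ and the others zero. The marginal is uniform, $s^2=2\varepsilon^2\|\phi\|_2^2$, and $\log q\gtrsim\log d$. So (12) holds with $\varepsilon=c(1\wedge\sqrt{\log d/N_\ell})$. If $q<16$, then $d$ is bounded and the first family already covers this term.

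The largest of the three bounds is of order $\varepsilon_*$, which proves Theorem 3.1.

For Theorem 3.2, give the estimator $\widetilde P=\lambda$ under every hypothesis. This is exact for the first and third families. For the second, (11) gives $h(\lambda,P_X)\le\varepsilon^2$, so it is admissible when $\varepsilon\le\sqrt\delta$. Now $\mathcal K=2N_\ell\varepsilon^2$, and we may take $\varepsilon=c(1\wedge\varepsilon_{\rm sup}\wedge\sqrt\delta)$. ∎

### A.9 Proof of Corollary 3.2

The lower bound is inherited from Theorem 3.1. For the upper bound, write $P_y=\sum_z\omega_{yz}P_{yz}$ with $P_{yz}\in\mathcal P$. Run Step 1 with $KK'$ components and $\tau$ as in A.7. Lemma 3.2 applies with weights $\pi_y\omega_{yz}$.

For a class with $N_y\ge2$, use its first $k=\lfloor N_y/2\rfloor$ observations as anchors, and let $\mathcal L_y$ be the union of their lists. Subclass $z$ supplies no anchor with probability $(1-\omega_{yz})^k$, and $\omega_{yz}(1-\omega_{yz})^k\le1/k$. Otherwise its first anchor has law $P_{yz}$. For $N_y\le1$, let $\mathcal L_y$ be any singleton in $\mathcal P$. Lemmas 3.2 and 3.3 and (10) give
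$$\mathbb E\sum_{y,z}\pi_y\omega_{yz}\min_{Q\in\mathcal L_y}{\rm TV}(P_{yz},Q)\lesssim\tau+N_\ell^{-1}.$$

Let $\mathcal M_y$ consist of the mixtures of $K'$ members of $\mathcal L_y$, with weights in a $\tau$-net of the simplex. Then
$$\log|\mathcal M_y|\lesssim\log d+\tau^{-r/\beta}+\log N_\ell.$$
From $k$ further observations, the minimum distance estimate over a finite list $\mathcal M$ has expected TV error at most
$$3\min_{Q\in\mathcal M}{\rm TV}(P_y,Q)+C\sqrt{\log(2|\mathcal M|)/k}$$
(Devroye and Lugosi, 2001, Chapter 6). Apply it to $\mathcal M_y$ and sum over classes as in (9). Since $\sqrt{\log N_\ell/N_\ell}\lesssim\alpha$, the risk is $O(\varepsilon_{\rm lab}+\varepsilon_{\rm unl})$. When $\varepsilon_{\rm sup}\le1$, taking $\mathcal L_y=\mathcal N_\tau$ with $\tau=\varepsilon_{\rm sup}$ gives risk $O(\varepsilon_{\rm sup})$ in the same way. ∎
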